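\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\vp}{\varphi}
\newcommand{\uc}{\overline{c}}
\newcommand{\lc}{\underline{c}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\VIS}{\mathbb{V}^{\mathrm{IS}}_f}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
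\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[An elementary proof of the importance sampling ordering]{An
elementary proof of the Peskun type ordering for importance sampling
correction of reversible MCMCs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of the theorem of Franks and
Vihola which compares the asymptotic variance of an importance sampling
corrected reversible chain with that of an exact reversible chain. The
proof uses finite sums of powers of the transition kernel, and needs no
resolvent, spectral theorem or ergodic theorem. It shows that the
assumed bounds on the weight matter only for square integrability, and
it lowers a coefficient in the marginal bound from $3$ to the optimal
value $1$. We also obtain the upper bounds for pseudo-marginal and
delayed-acceptance chains by one calculation. An example shows that the
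lower bound stated for this application fails for three of the four
kernels considered.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\nu$ be a probability on $\mathbf{T}\times\mathbf{Z}$, the joint law
of a parameter and a latent variable, and suppose that $\nu(f)$ is to be
estimated by Markov chain Monte Carlo (MCMC). Franks and Vihola
\cite{fv} compare two ways of doing this. We recall the comparison, and
then describe a simpler proof of their main result \cite[Thm.~12]{fv}.

\subsection{Direct and importance sampling estimators}
A direct method, such as pseudo-marginal (PM) MCMC \cite{ar} or
delayed-acceptance (DA) MCMC \cite{cf}, runs a $\pi$-reversible chain $L$
on an extended space, and averages a function $\hat\zeta(f)$ whose
$\pi$-mean is $\nu(f)$. The importance sampling (IS) method \cite{vhf}
runs a cheaper chain $K$, reversible for an approximation $\mu$. It then
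attaches auxiliary variables to the output, which gives a chain $\bar K$
with invariant probability $\bar\mu$, and weights by
$w=\ud\pi/\ud\bar\mu$. The marginal weight $w^*$ is the mean of $w$ over
the auxiliary variables. Details are in Section \ref{sec:schemes}.

\subsection{The asymptotic variance}
\begin{definition}\label{def:asvar}
For a stationary $\mu$-reversible chain $(X_k)_{k\ge0}$ with kernel $K$,
and for $h\in L^2(\mu)$, set
\begin{align*}
\var(K,h)&:=\lim_{n\to\infty}\frac1n\,
 \E\Big[\Big(\sum_{k=1}^n[h(X_k)-\mu(h)]\Big)^2\Big],\\
\var^+(K,h)&:=\var(K,h)+\var_\mu(h).
\end{align*}
\end{definition}
The existence of the limit in $[0,\infty]$ will be part of Lemma
\ref{lem:var}.

\subsection{Comparing the two estimators}
Write $\VIS$ for the asymptotic variance of the IS estimator, and
$\bar f:=f-\nu(f)$. Without jump chains, Theorems \ref{thm:main} and
\ref{thm:comparison} below give the following.

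\begin{corollary}\label{cor:intro}
Let $(K,L)$ be one of the pairs of Section \ref{sec:kernels}, let
$\hat\zeta(f)\in L^2(\pi)$ and $\VIS<\infty$, and set
$h:=w\hat\zeta(\bar f)$. Each bound below holds when the norm in it is
finite:
\begin{align*}
\VIS&\le\norm{w}_{L^\infty(\bar\mu)}\var^+\big(L,\hat\zeta(f)\big)
 -\var_{\bar\mu}(h),\\
\VIS&\le\norm{w^*}_{L^\infty(\mu)}\var^+\big(L,\hat\zeta(f)\big)
 +\var_{\bar\mu}(h).
\end{align*}
\end{corollary}

The reason is that, for centred $h$, the number $\var^+(K,h)$ is
determined by the Dirichlet form of $K$ and the signed measure
$h\,\ud\mu$ (Lemma \ref{lem:var}). Importance weighting leaves the signed
measure unchanged, and averaging over auxiliary variables replaces it by
its marginal. So only the Dirichlet forms have to be compared, and the
three inequalities of the main theorem are three instances of a single
one (Theorem \ref{thm:order}).

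\subsection{Previous work}
The ordering extends that of Peskun \cite{peskun} and Tierney
\cite{tierney}. The only earlier proof we know is in
\cite[App.~A]{fv}. It replaces $K$ and $L$ by $\lambda K$ and $\lambda L$,
applies Bellman's variational formula to the resolvents, and lets
$\lambda\uparrow1$ using the spectral argument of \cite{tierney}. The
factor $\lambda$ adds to the two Dirichlet forms squared norms taken under
different measures, and the weight bound is needed to compare these. The
marginal case further requires a series expansion of the resolvent, a
modified test function, and an error estimate in terms of the left end of
the spectrum. None of these steps is needed here.

The formula in Lemma \ref{lem:var} is known. It goes back to
\cite{kv,cps}; see also \cite{av,sherlock}. Huang and Mao
\cite[Thm.~1.3]{hm} prove an equivalent form for ergodic chains, starting
from the spectral representation and passing to a continuous-time
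semigroup. We prove it directly from Definition \ref{def:asvar}. Our test
functions $R_jh$ are discrete analogues of theirs, the pairing of
consecutive terms is reminiscent of \cite{geyer}, and $(1-K)g$ is the
usual control variate.

The rescaling step in Theorem \ref{thm:order} is standard for chains with
a common invariant probability; see \cite[Lem.~32]{alv} and
\cite{sherlock}. Closest to our use of the formula is the work of
Deligiannidis and Lee \cite{dl}, who apply it to a chain and its jump
chain, which have different invariant probabilities.

\subsection{Outline}
Section \ref{sec:prelim} fixes notation. The general ordering is stated in
Section \ref{sec:normalised}, the main theorem in Section
\ref{sec:schemes}, and the application to PM and DA in Section
\ref{sec:application}. Appendix \ref{app:order} contains the proof of the
main theorem, which does not depend on the later appendices. Appendix
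\ref{app:dirichlet} proves the application, Appendix \ref{app:jump}
rederives the known expression for $\VIS$, and Appendix
\ref{app:examples} gives three examples.

\section{Notation and definitions}\label{sec:prelim}

\subsection{Notation}
We write $B(\bX)$ for the bounded measurable real functions on $\bX$, and
$L^2_0(\mu)$ for the functions of mean zero in $L^2(\mu)$. By convention,
$0/0=0\cdot\infty=0$. A $\mu$-reversible kernel $K$ is a self-adjoint
contraction of $L^2(\mu)$, so its \emph{Dirichlet form} satisfies
\begin{equation}\label{eq:dirichlet}
\cE_K(g):=\inner{g}{(1-K)g}_\mu
=\frac12\int\mu(\ud x)K_x(\ud x')[g(x)-g(x')]^2\le2\mu(g^2).
\end{equation}

\subsection{Augmented kernels}\label{sec:augmented}
Let $K$ be $\mu$-reversible on $\bS$, and let $Q$ be a probability kernel
from $\bS$ to $\mathbf{V}$. On $\bX:=\bS\times\mathbf{V}$, with points
$x=(s,v)$, the \emph{$Q$-augmentation} is given by
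\[
\bar K_x(\ud x'):=K_s(\ud s')Q_{s'}(\ud v'),\qquad
\bar\mu(\ud x):=\mu(\ud s)Q_s(\ud v).
\]
Functions on $\bS$ are also regarded as functions on $\bX$, and
$Qh(s):=\int Q_s(\ud v)h(s,v)$. The measure
$\bar\mu(\ud x)\bar K_x(\ud x')$ is symmetric, with marginal
$\mu(\ud s)K_s(\ud s')$. Hence $\bar K$ is $\bar\mu$-reversible, and
$\cE_{\bar K}=\cE_K$ on $B(\bS)$.

In the stationary chain $(S_k,V_k)$, the $V_k$ are independent given the
path $(S_k)$, with laws $Q_{S_k}$. The law of total variance, applied to
$\sum_{k=1}^nh(S_k,V_k)$, therefore gives the familiar identity (see
\cite{vhf})
\begin{equation}\label{eq:total}
\var(\bar K,h)=\var(K,Qh)+\mu\big(Q(h^2)-(Qh)^2\big),
\qquad h\in L^2(\bar\mu).
\end{equation}

\section{Peskun type ordering for two invariant probabilities}
\label{sec:normalised}

\begin{lemma}\label{lem:var}
If $K$ is $\mu$-reversible on $\bS$ and $h\in L^2_0(\mu)$, then
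$\var(K,h)$ exists in $[0,\infty]$, and
\[
\var^+(K,h)=2\sup_{g\in B(\bS)}\big\{2\mu(hg)-\cE_K(g)\big\}.
\]
\end{lemma}

\begin{theorem}\label{thm:order}
Let $K$ be $\mu$-reversible on $\bS$, let $L$ be $\pi$-reversible on
$\bX$, and let $p:\bX\to\bS$ be measurable. Suppose $h\in L^2_0(\mu)$,
$\vp\in L^2_0(\pi)$ and $c\in(0,\infty)$ satisfy
\[
\mu(hg)=\pi\big(\vp\cdot(g\circ p)\big)
\quad\text{and}\quad
\cE_L(g\circ p)\le c\,\cE_K(g),\qquad\text{for all }g\in B(\bS).
\]
Then $\var^+(K,h)\le c\,\var^+(L,\vp)$.
\end{theorem}

\begin{remark}
Both results are proved in Appendix \ref{app:order}. The orderings for
normalised IS in \cite[Sect.~3]{fv} are special cases:
\begin{enumerate}[(i)]
\item Let $p$ be the identity, $w=\ud\pi/\ud\mu$ and $h=w\vp$. This gives
the upper bound of \cite[Sect.~3.1]{fv}. Exchanging the two chains gives
the lower bound.
\item In Section \ref{sec:augmented}, let $p(s,v)=s$,
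$w=\ud\pi/\ud\bar\mu$ and $w\vp\in L^2(\bar\mu)$. Taking $h=Q(w\vp)$ and
using \eqref{eq:total}, we get
\[
\var(\bar K,w\vp)\le c\,\var^+(L,\vp)+\var_{\bar\mu}(w\vp)-2\mu(h^2),
\]
which implies both assertions of \cite[Thm.~5]{fv}.
\end{enumerate}
\end{remark}

\section{Unbiased estimators and importance sampling schemes}
\label{sec:schemes}

\subsection{Framework}
The setting is that of \cite[Sect.~5]{fv}. Let
$\bS:=\mathbf{T}\times\mathbf{U}$, with points $s=(\theta,u)$, and let
$\bX:=\bS\times\mathbf{V}$. A draw $u\sim Q^{(U)}_\theta$ determines an
approximate estimate $\eta(1)\ge0$. A draw
$v=(M,z^{(1:M)},\zeta^{(1:M)})\sim Q_s$, with $z^{(i)}\in\mathbf{Z}$ and
$\zeta^{(i)}\ge0$, determines
\[
\zeta(f):=\frac1M\sum_{i=1}^M\zeta^{(i)}f(\theta,z^{(i)}),\qquad
\hat\zeta(f):=\frac{\zeta(f)}{\zeta(1)},\qquad
\xi(f):=\frac{\zeta(f)}{\eta(1)}.
\]
Let $\nu^*$ be the marginal density of $\theta$ under $\nu$. For a fixed
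constant $c_\zeta>0$, the class $\mathcal{L}^1(\nu)$ consists of the
$f\in L^1(\nu)$ for which
\[
\int Q^{(U)}_\theta(\ud u)Q_s(\ud v)\,\zeta(g)
=c_\zeta\,\nu^*(\theta)\int g(\theta,z)\,\nu(\ud z|\theta),
\qquad\theta\in\mathbf{T},\ g\in\{f,|f|\}.
\]

\begin{assumption}\label{a:kernels}
We have $1\in\mathcal{L}^1(\nu)$, and $\eta(1)=0$ implies $\zeta(1)=0$.
The kernel $K$ is reversible with respect to the probability
$\mu(\ud s):=c_\eta^{-1}\ud\theta\,Q^{(U)}_\theta(\ud u)\,\eta(1)$, where
$c_\eta$ is the normalising constant.
\end{assumption}

Let $(\bar K,\bar\mu)$ be the $Q$-augmentation, and let
$c_\xi:=c_\zeta/c_\eta$. The exact target, its density with respect to
$\bar\mu$, and the marginal weight are
\[
\pi(\ud x):=c_\zeta^{-1}\ud\theta\,Q^{(U)}_\theta(\ud u)Q_s(\ud v)\,\zeta(1),
\qquad w:=\xi(1)/c_\xi,\qquad w^*:=Qw.
\]
Fix $f\in\mathcal{L}^1(\nu)$ with $\hat\zeta(f)\in L^2(\pi)$. The latter
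holds if $f^2\in\mathcal{L}^1(\nu)$, because
$\hat\zeta(f)^2\le\hat\zeta(f^2)$. We abbreviate
\[
\vp:=\hat\zeta(\bar f),\qquad h:=w\vp=\xi(\bar f)/c_\xi,\qquad
m:=Qh,\qquad\tau_0:=Q(h^2)-m^2.
\]
Then $\vp=\hat\zeta(f)-\nu(f)$ holds $\pi$-a.e., and
$\mu(m)=\bar\mu(h)=\pi(\vp)=0$.

\subsection{The two schemes}\label{sec:two}
The IS estimator is
\[
E^{\mathrm{IS}}_n(f):=
\frac{\sum_{k=1}^n\sN_k\,\xi_k(f)}{\sum_{k=1}^n\sN_k\,\xi_k(1)},
\]
where the subscript in $\xi_k$ means evaluation at $(\sS_k,V_k)$. The
$V_k$ are conditionally independent given $(\sS_k,\sN_k)_{k\ge1}$, and
there are two versions.
\begin{enumerate}
\item[(IS0)] $(\sS_k)$ is the chain $K$, $\sN_k:=1$ and
$V_k\sim Q_{\sS_k}$. Set $\sa:=1$.
\item[(ISJ)] $(\sS_k)$ is the jump chain of $K$, obtained by deleting
immediate repetitions, and the $\sN_k$ are the holding times. The law of
$V_k$ may depend on $(\sS_k,\sN_k)$, subject to
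$\E[\xi_k(g)|\sS_k,\sN_k]=Q(\xi(g))(\sS_k)$ for $g\in\mathcal{L}^1(\nu)$.
Set $\sa(s):=K_s(\bS\setminus\{s\})$, which must be positive for the jump
chain to be defined.
\end{enumerate}
Put $\tau(s):=\E[\sN_k^2\var(h_k|\sS_k,\sN_k)\,|\,\sS_k=s]$, so that
$\tau=\tau_0$ for IS0. The quantity bounded in \cite{fv} is the \emph{IS
asymptotic variance}
\begin{equation}\label{eq:vis}
\VIS:=\mu(\sa)\big[\var(K,m)+\mu(\sa\tau)\big],
\end{equation}
and the statement $\VIS<\infty$ includes $m\in L^2(\mu)$. For Harris
ergodic aperiodic chains, a finite $\VIS$ is the variance of the normal
limit of $\sqrt n[E_n^{\mathrm{IS}}(f)-\nu(f)]$; see \cite{vhf} and
\cite[App.~A.3]{fv}. We do not use this limit theorem, and Appendix
\ref{app:jump} derives \eqref{eq:vis} directly. When $h\in L^2(\bar\mu)$,
set
\[
\sD:=\mu(\sa)\,\mu(\sa\tau-\tau_0).
\]
This is the constant $\sD_{\bar f}$ of \cite{fv}, and it vanishes for IS0.

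\subsection{The ordering for importance sampling schemes}

\begin{theorem}\label{thm:main}
Let Assumption \ref{a:kernels} hold, let $L$ be $\pi$-reversible, and let
$\VIS<\infty$. Let $\uc\in(0,\infty)$ and $\lc\in[0,\infty)$.
\begin{enumerate}[(i)]
\item\label{main:full} Suppose $h\in L^2(\bar\mu)$, as is the case when
$w$ is bounded. If $\cE_L\le\uc\,\cE_{\bar K}$ on $B(\bX)$, then
\begin{equation}\label{eq:upper}
\VIS+\mu(\sa)\var_{\bar\mu}(h)
\le\uc\,\mu(\sa)\var^+\big(L,\hat\zeta(f)\big)+\sD.
\end{equation}
If $\cE_L\ge\lc\,\cE_{\bar K}$ on $B(\bX)$, then
\begin{equation}\label{eq:lower}
\VIS+\mu(\sa)\var_{\bar\mu}(h)
\ge\lc\,\mu(\sa)\var^+\big(L,\hat\zeta(f)\big)+\sD.
\end{equation}
\item\label{main:marginal} If $\cE_L\le\uc\,\cE_{\bar K}$ on $B(\bS)$, then
\begin{equation}\label{eq:marginal}
\VIS\le\uc\,\mu(\sa)\var^+\big(L,\hat\zeta(f)\big)
+\mu(\sa)\,\mu(\sa\tau-m^2).
\end{equation}
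If moreover $h\in L^2(\bar\mu)$, it follows that
\begin{equation}\label{eq:marginal-simple}
\VIS\le\uc\,\mu(\sa)\var^+\big(L,\hat\zeta(f)\big)
+\mu(\sa)\var_{\bar\mu}(h)+\sD.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The proof is in Appendix \ref{app:order}. Theorem \ref{thm:main} contains
\cite[Thm.~12]{fv}:
\begin{enumerate}[(i)]
\item That theorem also assumes Harris ergodicity, with
$\lc\le w\le\uc$ in its first part and $\lc\le w^*\le\uc$ in its second,
and it imposes the Dirichlet form inequalities on all square integrable
functions. These hypotheses imply ours.
\item Its conclusions are \eqref{eq:upper}, \eqref{eq:lower} and
\eqref{eq:marginal-simple}, except that the term
$\mu(\sa)\var_{\bar\mu}(h)$ in \eqref{eq:marginal-simple} is multiplied by
$3$ when $K$ is not a positive operator. The coefficient $1$ cannot be
lowered (Appendix \ref{ex:sharp}).
\item If $h\notin L^2(\bar\mu)$, which can happen only for ISJ, the right
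side of \eqref{eq:marginal-simple} has the form $\infty-\infty$. The bound
\eqref{eq:marginal} still applies.
\item Some formulae in \cite{fv} show the uncentred function inside the IS
asymptotic variance. It has to be read as centred (Appendix
\ref{ex:centre}), as it is in the lemmas of \cite[App.~A.2]{fv} and in
\cite{vhf}.
\end{enumerate}
\end{remark}

\section{Pseudo-marginal and delayed-acceptance chains}
\label{sec:application}

\subsection{Kernels}\label{sec:kernels}
Let $q$ be a proposal density on $\mathbf{T}$, and let a prime denote
evaluation at the proposed point $x'$. We specify a kernel by its accepted
moves; the remaining mass stays at the current state. The pairs $(K,L)$ of
\cite[Sect.~6]{fv} are the following.
\begin{enumerate}[(I)]
\item (DA0) The $\mu$-reversible kernel $K$ has accepted moves
\[
A_s(\ud s'):=q_\theta(\ud\theta')Q^{(U)}_{\theta'}(\ud u')\,\alpha(s,s'),
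\qquad 0\le\alpha\le1,
\]
and $L$ has accepted moves $A_s(\ud s')Q_{s'}(\ud v')\min\{1,w'/w\}$.
\item (DA1) $K$ is any $\mu$-reversible kernel, and $L$ is as in (I) with
$A:=K$.
\item (PM parent) $K$ and $A$ are as in (I) with $\alpha=\min\{1,r\}$, and
$L$ has accepted moves
$q_\theta(\ud\theta')Q^{(U)}_{\theta'}(\ud u')Q_{s'}(\ud v')\min\{1,\rho\}$,
where
\[
r:=\frac{\eta'(1)q_{\theta'}(\theta)}{\eta(1)q_\theta(\theta')},\qquad
\rho:=\frac{\zeta'(1)q_{\theta'}(\theta)}{\zeta(1)q_\theta(\theta')}.
\]
\item (PM) $K$ is as in (III), and $L$ is the kernel of the
$(\theta,v)$-component of the PM parent.
\end{enumerate}
The kernels $L$ in (I)--(III) are $\pi$-reversible by the usual detailed
balance calculation.

\subsection{Comparison with the importance sampling estimator}

\begin{theorem}\label{thm:comparison}
Let Assumption \ref{a:kernels} hold, and let $\VIS<\infty$.
\begin{enumerate}[(i)]
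\item In cases \textup{(I)--(IV)}, the bound \eqref{eq:upper} holds with
$\uc=\norm{w}_{L^\infty(\bar\mu)}$, and the conclusions of Theorem
\ref{thm:main}\eqref{main:marginal} hold with
$\uc=\norm{w^*}_{L^\infty(\mu)}$, whenever the respective norm is finite.
\item In case \textup{(II)}, if $h\in L^2(\bar\mu)$, then \eqref{eq:lower}
holds with $\lc$ the $\bar\mu$-essential infimum of $w$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:dirichlet}. In
\cite[Sects.~1.4 and 6.3]{fv}, the lower bound with this $\lc$ is asserted
for the other kernels as well. It is false in cases (I), (III) and (IV)
(Appendix \ref{ex:lower}). The reason is that $\bar K$ redraws $v$ after a
rejection while these $L$ do not, so that
$\cE_L\ge\lc\,\cE_{\bar K}$ may fail. The main theorem is unaffected,
since there this inequality is a hypothesis.

\appendix

\section{Proofs of the orderings}\label{app:order}

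\subsection{The variational formula}

\begin{proof}[Proof of Lemma \ref{lem:var}]
We work in $L^2(\mu)$. Let $J(g):=2\inner{h}{g}-\cE_K(g)$, and let $J^*$
be its supremum over $B(\bS)$. Since $J$ is continuous, $J^*$ is also its
supremum over $L^2(\mu)$. Set
\[
R_j:=\sum_{k=0}^{j-1}K^k,\qquad
G_n:=\frac1n\sum_{j=1}^nR_j=\sum_{k=0}^{n-1}\Big(1-\frac kn\Big)K^k,
\]
with $R_0=0$, and note that $(1-K)R_j=1-K^j$. For the stationary chain and
any $\psi\in L^2(\mu)$, expanding the square gives
\begin{equation}\label{eq:square}
\frac1n\,\E\Big[\Big(\sum_{k=1}^n\psi(X_k)\Big)^2\Big]+\norm{\psi}^2
=2\inner{\psi}{G_n\psi}.
\end{equation}
We must therefore show that $b_n:=\inner{h}{G_nh}$ tends to $J^*$.

\emph{Upper bound.} Let $t_j:=\inner{h}{R_jh}$. Using
$h-(1-K)R_jh=K^jh$ and \eqref{eq:dirichlet},
\begin{align*}
J(R_jh)&=t_j+\inner{R_jh}{K^jh}=t_{2j},\\
J\big(R_jh+\tfrac12K^jh\big)
&=t_{2j}+\norm{K^jh}^2-\tfrac14\cE_K(K^jh)\\
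&\ge t_{2j}+\tfrac12\norm{K^jh}^2=\tfrac12(t_{2j}+t_{2j+1}).
\end{align*}
Thus $t_{2j}\le J^*$ and $t_{2j}+t_{2j+1}\le2J^*$ for all $j\ge0$. Summing
in pairs gives $nb_n=t_0+\dots+t_n\le(n+1)J^*$, so $\limsup b_n\le J^*$.

\emph{Lower bound.} Let $C_n:=\frac1n\sum_{j=1}^nK^j$, so that
$G_n(1-K)=1-C_n$. For $g\in B(\bS)$, take $\psi:=h-(1-K)g$ in
\eqref{eq:square} to get
\[
0\le\inner{\psi}{G_n\psi}
=b_n-J(g)+2\inner{C_nh}{g}-\tfrac1n\inner{g}{(K-K^{n+1})g}.
\]
As $C_nh(X_0)=\E[\frac1n\sum_{k=1}^nh(X_k)\,|\,X_0]$, Jensen's inequality
and \eqref{eq:square} give $\norm{C_nh}^2\le2b_n/n$. Hence, by
Cauchy--Schwarz,
\[
J(g)\le b_n+2\sqrt{2b_n/n}\,\norm{g}+\tfrac2n\norm{g}^2
=\big(\sqrt{b_n}+\sqrt{2/n}\,\norm{g}\big)^2.
\]
So $J(g)\le\liminf b_n$ for every $g$, that is, $J^*\le\liminf b_n$.
\end{proof}

\subsection{The orderings}

\begin{proof}[Proof of Theorem \ref{thm:order}]
For $g\in B(\bS)$, set $\tilde g:=(g\circ p)/c\in B(\bX)$. The hypotheses
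give
\[
2\mu(hg)-\cE_K(g)\le c\,\big\{2\pi(\vp\tilde g)-\cE_L(\tilde g)\big\}.
\]
Take the supremum over $g$, and apply Lemma \ref{lem:var} to $K$ and to
$L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $h=w\vp$, we have $\bar\mu(hg)=\pi(\vp g)$ for all $g\in B(\bX)$.

\eqref{main:full} By \eqref{eq:total} and \eqref{eq:vis}, the left side of
\eqref{eq:upper} and \eqref{eq:lower} equals
$\mu(\sa)\var^+(\bar K,h)+\sD$. Theorem \ref{thm:order}, applied to
$(\bar K,h)$ and $(L,\vp)$ with $p$ the identity and $c=\uc$, gives
\eqref{eq:upper}. With the two pairs exchanged and $c=1/\lc$, it gives
\eqref{eq:lower}; the case $\lc=0$ is trivial.

\eqref{main:marginal} For $g\in B(\bS)$ we have
$\mu(mg)=\bar\mu(hg)=\pi(\vp g)$. Theorem \ref{thm:order} with $p(s,v)=s$
gives $\var(K,m)\le\uc\,\var^+(L,\vp)-\mu(m^2)$, and substituting this in
\eqref{eq:vis} gives \eqref{eq:marginal}. If $h\in L^2(\bar\mu)$, the last
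term of \eqref{eq:marginal} equals
$\mu(\sa)[\var_{\bar\mu}(h)-2\mu(m^2)]+\sD$, whence
\eqref{eq:marginal-simple}.
\end{proof}

\section{Proof of the comparison application}\label{app:dirichlet}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
The function $\hat\zeta(f)$ depends only on $(\theta,v)$, so
$\var^+(L,\hat\zeta(f))$ is the same in (III) and (IV). It remains to check
the hypotheses of Theorem \ref{thm:main} in (I)--(III). Set $r:=1$ in (I)
and (II), and in all three cases let
\[
\Gamma(\ud x,\ud x'):=\mu(\ud s)A_s(\ud s')Q_s(\ud v)Q_{s'}(\ud v'),
\qquad W:=\frac{\min\{w,rw'\}}{\min\{1,r\}}.
\]
Then $\Gamma(\ud x,\ud x')\le\bar\mu(\ud x)\bar K_x(\ud x')$, so both
marginals of $\Gamma$ are at most $\bar\mu$. We have $\pi=w\bar\mu$, and in
(III) also $w\min\{1,\rho\}=\min\{w,rw'\}$, where both sides vanish if
$r=0$ by Assumption \ref{a:kernels}. Rejections do not contribute to a
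Dirichlet form, and therefore
\[
\cE_L(g)=\frac12\int W\,[g(x)-g(x')]^2\,\ud\Gamma,\qquad
W\le w\,\mathbf{1}\{r\ge1\}+w'\,\mathbf{1}\{r<1\}.
\]
This gives $\cE_L\le\norm{w}_{L^\infty(\bar\mu)}\cE_{\bar K}$ on $B(\bX)$.
If $g\in B(\bS)$, neither $g$ nor $r$ depends on $(v,v')$. Integrating out
these variables turns $w$ and $w'$ in the bound for $W$ into $w^*(s)$ and
$w^*(s')$, so $\cE_L(g)\le\norm{w^*}_{L^\infty(\mu)}\cE_K(g)$. Finally, in
(II) we have $\Gamma(\ud x,\ud x')=\bar\mu(\ud x)\bar K_x(\ud x')$ and
$W=\min\{w,w'\}\ge\lc$ a.e., so $\cE_L\ge\lc\,\cE_{\bar K}$.
\end{proof}

\section{The variance formula for jump chains}\label{app:jump}

The error of the IS estimator is
\[
E^{\mathrm{IS}}_n(f)-\nu(f)
=\frac{\sum_{k=1}^n\sN_kh_k}{\sum_{k=1}^n\sN_kw_k}.
\]
We check that \eqref{eq:vis} is the asymptotic variance of the numerator
divided by the squared mean of a term of the denominator, as Slutsky's
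lemma requires. The formula is from \cite{vhf}. The identity
\eqref{eq:jump} below is due to \cite{dpdk,dl}, and its derivation follows
the variational approach of \cite{dl}.

\begin{proposition}
If $\VIS<\infty$, the stationary version of either scheme satisfies
\[
\E[\sN_kw_k]=\frac1{\mu(\sa)},\qquad
\sigma^2:=\lim_{n\to\infty}\frac1n\,
\E\Big[\Big(\sum_{k=1}^n\sN_kh_k\Big)^2\Big]=\frac{\VIS}{\mu(\sa)^2}.
\]
\end{proposition}

\begin{proof}
For IS0 this is $\bar\mu(w)=1$ together with \eqref{eq:total}. For ISJ,
the chain $(\sS_k)$ has kernel
$\tilde K_s(\cdot):=K_s(\cdot\setminus\{s\})/\sa(s)$. It is reversible for
$\tilde\mu:=\sa\mu/\mu(\sa)$, and $\cE_K=\mu(\sa)\cE_{\tilde K}$ by
\eqref{eq:dirichlet}. Given $(\sS_k)$, the holding times are independent
and geometric, with mean $1/\sa$ and variance $(1-\sa)/\sa^2$. Hence
$\E[\sN_kw_k]=\tilde\mu(w^*/\sa)=1/\mu(\sa)$, and $\sN_kh_k$ has
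conditional mean $m/\sa$ and conditional variance
$\tau+m^2(1-\sa)/\sa^2$.

By \eqref{eq:dirichlet} for $\tilde K$, we have
$\cE_K(g)\le2\mu(\sa g^2)$. Take
$g=\frac{m}{2\sa}\mathbf{1}\{|m|\le j\sa\}$ in Lemma \ref{lem:var} and let
$j\to\infty$ to get $\mu(m^2/\sa)\le\var^+(K,m)<\infty$. So
$m/\sa\in L^2_0(\tilde\mu)$. Since $\mu(mg)=\mu(\sa)\tilde\mu(gm/\sa)$,
Lemma \ref{lem:var} gives $\mu(\sa)\var^+(\tilde K,m/\sa)=\var^+(K,m)$, or
\begin{equation}\label{eq:jump}
\mu(\sa)\var(\tilde K,m/\sa)+\mu\big(m^2(1-\sa)/\sa\big)=\var(K,m).
\end{equation}
By \eqref{eq:total} for $\tilde K$ augmented with $(\sN_k,V_k)$, the number
$\mu(\sa)\sigma^2$ is the left side of \eqref{eq:jump} plus
$\mu(\sa\tau)$. This proves the claim.
\end{proof}

\section{Three toy examples}\label{app:examples}

\subsection{Centring is necessary}\label{ex:centre}
Let $K_x=\mu$ and $L_x=\pi$ for all $x$, where $w=\ud\pi/\ud\mu$ is
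non-constant and at most $\uc$. Then
$\cE_L(g)=\var_\pi(g)\le\uc\,\var_\mu(g)=\uc\,\cE_K(g)$. For the uncentred
function $\vp=1$, however, $\var(K,w\vp)=\var_\mu(w)>0=\var^+(L,\vp)$.

\subsection{The coefficient $1$ is optimal}\label{ex:sharp}
In this example and the next we use IS0 with $M=1$ and trivial
$\mathbf{U}$. We take $f(\theta,z)=z$, where $z$ is uniform on $\{-1,1\}$
and independent of the other variables, under both $\nu$ and $Q$.

Let $\mathbf{T}$ be a single point and $\eta(1)=1$. Let
$\zeta(1)=1/\epsilon$ with probability $\epsilon$, and $\zeta(1)=0$
otherwise. Take $L_x=\pi$ for all $x$. Then $w^*=1$, the constant $\uc=1$
is admissible in Theorem \ref{thm:main}\eqref{main:marginal}, and
\[
\var^+\big(L,\hat\zeta(f)\big)=2,\qquad
\VIS=\var_{\bar\mu}(h)=1/\epsilon.
\]
Letting $\epsilon\downarrow0$ shows that \eqref{eq:marginal-simple} fails
if its term $\mu(\sa)\var_{\bar\mu}(h)$ is multiplied by a constant less
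than $1$.

\subsection{The lower bound can fail for PM and DA0}\label{ex:lower}
Let $\mathbf{T}=\{0,1\}$ and $\nu^*=(2/3,1/3)$, let $q$ always propose the
other point, and let $\eta(1)=\zeta(1)=\nu^*(\theta)$, so that $w=1$. Take
$\alpha=\min\{1,r\}$. The kernels $L$ of (I), (III) and (IV) then coincide.
They accept with probability $1/2$ from $\theta=0$ and with probability $1$
from $\theta=1$, and they redraw $z$ only on acceptance. The autocovariance
of $z$ at lag $k\ge1$ is thus $\frac23\,2^{-k}$, and
\[
\var\big(L,\hat\zeta(f)\big)=1+2\cdot\tfrac23=\tfrac73.
\]
The IS chain redraws $z$ at every step, so $\VIS=\var_{\bar\mu}(h)=1$. With
$\lc=1$, the bound \eqref{eq:lower} would read $2\ge10/3$.

\end{document}
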